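# Nuclear Norm and Total Variation Constraints Together Can Beat Each One by a Polynomial Factor in Poisson Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator of Qiu, Ng and Zhang, which completes an $n\times n$ matrix from Poisson counts under nuclear norm and total variation (TV) constraints. Its known error bound is the minimum of two single-constraint bounds, which leaves open whether the combination achieves a better rate than both. We answer this question for fixed peak intensity, positive background and sampling ratio; all rates are up to logarithmic factors.

We first prove an error bound valid at every matrix. For a low-rank image whose edges cross the rows and columns transversally, with radii equal to the true norms, it is a TV bias term plus the *product* of the two single-constraint rates. On an image of diagonal stripes the mean square error is at most $n^{-3/4}$. For every choice of radius, the nuclear norm alone gives at least $n^{-1/2}$ on this image, and TV alone gives at least $n^{-1/2}$ (anisotropic) or $n^{-5/8}$ (isotropic). Conversely, at every matrix a suitably tuned single constraint attains the square root of the joint error, plus $1/n$.

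The method also applies to noiseless Gaussian measurements. A weighted sum of anisotropic TV and the nuclear norm recovers a generic unimodal rank-one object of side $\sqrt n$ from $O(\sqrt n\log^3n)$ measurements, whereas each norm alone needs at least $n$.

*Mathematics subject classification:* 15A83, 62G05, 90C25.

*Key words:* Low-rank matrix completion, Nuclear norm, Total variation, Poisson observations, Simultaneous structures.

## 1. Introduction

Photon-counting devices record images whose pixels are Poisson variables, and some pixels are often missing. Two kinds of prior information are widely used to restore such images: low rank, expressed by the nuclear norm, and piecewise smoothness, expressed by total variation (TV). This paper asks what is gained by imposing both.

Each prior has a developed theory. Cao and Xie [2] analyzed Poisson matrix completion under a nuclear norm constraint, and McRae and Davenport [12] obtained optimal rates for matrices of exactly low rank. Le *et al.* [10] combined TV with the Poisson likelihood. For Gaussian denoising, Hütter and Rigollet [7] bounded the error of TV by the variation or the number of edges of the image, and faster rates for rectangles were proved in [4, 20]. At a fixed sampling ratio, the basic rates are $\sqrt{r/n}$ for the nuclear norm ball containing the bounded matrices of rank $r$, and $\rho$ for TV at a bounded image with edge density $\rho$.

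Qiu *et al.* [16] imposed both constraints on the Poisson likelihood. In their experiments the joint model outperforms both single models on several images. Their theorem, however, gives only the smaller of two single-constraint bounds.

There is reason to suspect that nothing more is true. Oymak *et al.* [15] showed that combining the $\ell_1$ and nuclear norms needs as many Gaussian measurements, in order, as the better of the two; see also [8, 13]. Positive results are available for other regularizers. Koltchinskii and Rangel [9] obtained joint rates for the nuclear norm plus a squared Sobolev norm under a coherence condition. Wang *et al.* [19], noting the lack of guarantees for sums of low-rank and smoothness terms, replaced the sum by a fused regularizer. We know of no published proof that the model of [16] has a better rate than both of its components.

In this paper we prove such a separation and bound how large it can be. The matrices are square, the peak intensity, positive background and sampling ratio are fixed, and logarithmic factors are omitted in the following summary.

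- **A product in place of a minimum.** Theorem 4.1 bounds the error at every matrix. Suppose the rank is $r$, the edges have density $\rho$ in the transversal sense of (4.2), and the radii equal the true norms. Then the mean square error is at most a TV bias term plus $\rho\sqrt{r/n}$.

- **A polynomial separation.** On diagonal stripes of period $\sqrt n$, Theorem 4.2 gives the following errors.

| | Nuclear norm, best radius | TV, best radius | Both, true radii |
|---|---|---|---|
| Anisotropic TV | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Isotropic TV | $n^{-1/2}$ | at least $n^{-5/8}$ | at most $n^{-3/4}$ |

- **A limit valid at every matrix.** If the joint model reaches error $\varepsilon$ with any radii, a suitably tuned single constraint reaches $\sqrt\varepsilon+1/n$. For the dimensions and radii in Theorem 4.3(ii), there is no gain in the worst case over the constraint set.

- **A gain that reaches the parameter count.** For noiseless Gaussian measurements, a weighted sum of anisotropic TV and the nuclear norm recovers a generic unimodal rank-one $b\times b$ object from about $b$ measurements. Each norm alone needs at least $\min\{b^2,n\}$ (Theorem 5.1).

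The mechanism is that TV absorbs the noise everywhere except near the edges. The nuclear norm then faces only a thinly supported noise matrix, whose spectral norm is much smaller than that of the full noise.

We borrow several tools. The representation of noise by a bounded flow is from [7], and weighted inequalities for TV appear in [5, 14]. The moment method for the likelihood follows [2, 16]. Our lower bounds balance noise against bias in the spirit of Bellec [1].

Section 2 fixes notation and Section 3 describes the model. The error bounds are stated in Section 4, and Gaussian measurements are treated in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

For $X\in\mathbb R^{n\times n}$, we write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. The all-ones matrix is $\mathbf 1$, and $\circ$ is the entrywise product.

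For a pixel $x=(i,j)$, put
$$(\nabla X)_x=(X_{x+e_1}-X_x,\;X_{x+e_2}-X_x),\qquad \|X\|_{\rm TV}=\sum_x|(\nabla X)_x|,$$
where a difference that leaves the grid is zero. Here $|\cdot|$ is the $\ell_2$ norm on $\mathbb R^2$ (isotropic TV) or the $\ell_1$ norm (anisotropic TV). Statements hold for both unless one is specified.

For a field $v=(v_x)$, let $\|v\|_\infty$ be the largest dual norm of the vectors $v_x\in\mathbb R^2$. The subgradients of TV at $X$ are the matrices $p=\nabla^*z$ such that $\|z\|_\infty\le1$ and $\langle z_x,(\nabla X)_x\rangle=|(\nabla X)_x|$ for all $x$. They satisfy $\|p\|_\infty\le4$ and $\langle p,\mathbf 1\rangle=0$.

Let $X=U\Sigma V^T$ be a compact singular value decomposition of rank at most $r$. For $\|W\|\le1$, set $W^\sharp=UV^T+(I-UU^T)W(I-VV^T)$. Then
$$W^\sharp\in\partial\|X\|_*,\qquad \|W-W^\sharp\|_F\le\sqrt{2r}+\sqrt r\le3\sqrt r;\tag{2.1}$$
see [17] for the subdifferential.

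We use the following conventions.

- $C$ and $\kappa$ are positive constants that depend only on the parameters $\beta,c,s$ of Section 3. They may change between occurrences.
- $\Lambda=(\log n)^{3/2}$.
- "With high probability" means with probability at least $1-1/n$, for all $n\ge n_0(\beta,c,s)$.

## 3. Matrix Completion with Poisson Observations

Fix $\beta>0$, $c>0$ and $0<s\le1$. The unknown matrix $\bar X$ lies in $\mathfrak B=[0,\beta]^{n\times n}$. Let $Y_x\sim{\rm Poisson}(\bar X_x+c)$ and $\omega_x\sim{\rm Bernoulli}(s)$ be mutually independent. The count $Y_x$ is observed when $\omega_x=1$. Up to a constant, the negative log-likelihood is
$$F(X)=\sum_x\omega_x\big(X_x+c-Y_x\log(X_x+c)\big).$$
For radii $\tau,\nu\in(0,\infty]$, the model of [16] is
$$\min_{X\in\mathfrak D(\tau,\nu)}F(X),\qquad \mathfrak D(\tau,\nu)=\{X\in\mathfrak B:\ \|X\|_{\rm TV}\le\tau,\ \|X\|_*\le\nu\}.\tag{3.1}$$
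As in [16], the case $\nu=\infty$ is called TVC and the case $\tau=\infty$ is called NNC. A *solution* is any minimizer, and its error is ${\rm MSE}(\hat X)=\|\hat X-\bar X\|_F^2/n^2$.

The *true radii* are $\tau=\|\bar X\|_{\rm TV}$ and $\nu=\|\bar X\|_*$. They gave the best results in Tables 6.2–6.4 of [16].

**Definition 3.1.** The edge set of $\bar X$ is $\mathcal E=\{x:(\nabla\bar X)_x\ne0\}$. A *cutoff of size* $d\ge1$ is a matrix $\chi\in[0,1]^{n\times n}$ that equals one on $\mathcal E$, and whose rows and columns all have squared Euclidean norm at most $d$.

For example, $\mathbf 1$ is always a cutoff of size $n$.

**Remark 3.1.** When a lower bound below holds for all radii simultaneously, the radii may be chosen after seeing the data and $\bar X$. Such a bound also covers every nonconstant minimizer of the corresponding penalized model, since that minimizer solves (3.1) with its own norms as radii.

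## 4. Error Bounds

### 4.1. A bound at every matrix

**Theorem 4.1.** *Fix $\bar X\in\mathfrak B$, a subgradient $p\in\partial\|\bar X\|_{\rm TV}$, a cutoff $\chi$ of size $d$, and an integer $0\le r\le n$. Let $t_r$ be the sum of all but the $r$ largest singular values of $\bar X$, and put*
$$D=1+\|p\|_F^2+\|\nabla\chi\|_F^2+rd.$$

*(i) Fix finite radii with $\bar X\in\mathfrak D(\tau,\nu)$, and let $\delta=\tau-\|\bar X\|_{\rm TV}+\sqrt d\,(\nu-\|\bar X\|_*)$. With high probability, every solution of (3.1) satisfies*
$$\|\hat X-\bar X\|_F^2\le C\Lambda^2D+C\Lambda\big(\delta+\sqrt d\,t_r\big).\tag{4.1}$$

*(ii) There is $C_0=C_0(\beta,c,s)$ such that, with high probability, every minimizer over $\mathfrak B$ of*
$$F(X)+C_0\Lambda\big(\|X\|_{\rm TV}+\sqrt d\,\|X\|_*\big)$$
*satisfies (4.1) with $\delta=0$.*

The familiar low-rank term $rn$ has become $rd$. The price is the Dirichlet energy of the cutoff, together with the bias term $\|p\|_F^2$. Balancing the two terms that involve the cutoff gives the product bound.

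**Corollary 4.1.** *Let $\bar X\in\mathfrak B$ be nonconstant of rank $r$, and fix $p\in\partial\|\bar X\|_{\rm TV}$. Suppose that for every $w\ge1$ and every row or column $\mathcal L$,*
$$\#\{x\in\mathcal L:\ {\rm dist}(x,\mathcal E)\le w\}\le\rho nw,\tag{4.2}$$
*where ${\rm dist}$ is the grid distance. With high probability, every solution of (3.1) with the true radii satisfies*
$${\rm MSE}(\hat X)\le C\log^3n\left(\frac{\|p\|_F^2}{n^2}+\rho\sqrt{\frac rn}\right).$$

**Remark 4.1.** Condition (4.2) with small $\rho$ says that the edges are sparse and cross the rows and columns transversally. A horizontal or vertical edge of length comparable to $n$ forces $\rho$ to be of order one, and the corollary then shows no gain.

### 4.2. Comparison with the single constraints

Let $\ell$ be even and $n=\ell^2$. The *striped image* is
$$\bar X_{ij}=h(i+j),\qquad h(t)=\begin{cases}2\beta/3,&t\bmod\ell\in\{1,\dots,\ell/2\},\\ \beta/3,&\text{otherwise.}\end{cases}\tag{4.3}$$
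It has diagonal edges, like Data II of [16], but periodicity reduces its rank to $\ell/2+1$.

**Theorem 4.2.** *For the image (4.3), the following statements hold with high probability.*

*(i) Every solution of (3.1) with the true radii has ${\rm MSE}\le Cn^{-3/4}\log^3n$.*

*(ii) For all $\nu$ simultaneously, every solution of NNC has ${\rm MSE}\ge\kappa n^{-1/2}/\log^4n$.*

*(iii) For all $\tau$ simultaneously, every solution of TVC has ${\rm MSE}\ge\kappa n^{-1/2}$ for anisotropic TV, and ${\rm MSE}\ge\kappa n^{-5/8}/\log^3n$ for isotropic TV.*

*(iv) For anisotropic TV, every solution in (i) has ${\rm MSE}\ge\kappa n^{-3/4}/\log^3n$.*

**Remark 4.2.** This image has $\|\bar X\|_{\rm TV}\le Cn^{3/2}$ and $\|\bar X\|_*\le Cn\log n$. By (A.5) below, both single models attain $n^{-1/2}$ up to logarithms. Thus all three exponents are exact for anisotropic TV, and the product in Corollary 4.1 is attained. By Theorem 4.1(ii), the penalized model reaches the rate in (i) without knowing the true norms. In comparison, the bound of [16, Theorem 4.1] is never below the order $n^{-1/2}$.

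### 4.3. Limits of the gain

**Theorem 4.3.** *(i) For every $\bar X\in\mathfrak B$, there is a choice of TVC or NNC, and a deterministic radius depending on $\bar X$, with the following property. With high probability, each of its solutions $\tilde X$ satisfies*
$${\rm MSE}(\tilde X)\le C\Lambda\left(\sqrt{{\rm MSE}(\hat X)}+\frac{\log n}n\right)$$
*for every solution $\hat X$ of (3.1) with any radii.*

*(ii) Let $n$ be a power of two. Suppose that $\gamma=\min\{\tau/n^2,\nu/n^{3/2}\}$ satisfies $C_2n^{-1/2}\le\gamma\le1$, where $C_2=C_2(\beta,c,s)$ is large enough. There is $\bar X\in\mathfrak D(\tau,\nu)$ such that, with high probability, every solution of (3.1) with any radii has ${\rm MSE}\ge\kappa\gamma/\log^2n$.*

**Remark 4.3.** In the range of (ii), inequality (A.5) shows that the better single constraint has error at most $C\Lambda\gamma$ at each matrix in $\mathfrak D(\tau,\nu)$. A bound that is uniform over this set, as in [16], therefore cannot detect a polynomial advantage of the joint model.

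## 5. Recovery from Gaussian Measurements

We now turn to the setting of [15]. Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$ have independent standard Gaussian entries. In this section TV is anisotropic and $C$ is an absolute constant.

**Theorem 5.1.** *Let $\bar X$ be nonconstant of rank $r$, and constant outside a $b\times b$ square. Suppose that each row and each column consists of at most $k$ monotone pieces.*

*(i) If $M\ge Cb(k+r)\log^3n$, then with probability at least $1-1/n$, $\bar X$ is the unique solution of*
$$\min_X\ \|X\|_{\rm TV}+\sqrt{2b}\,\|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=\mathcal A(\bar X).$$

*(ii) If $M$ is less than the number of distinct entries of $\bar X$, then almost surely $\bar X$ does not minimize TV under this constraint. If $M<r(2n-r)$, then almost surely it does not minimize the nuclear norm.*

The program does not use the position of the square. For an example, take $\bar X=uv^T$, where $u$ and $v$ are positive and unimodal on intervals of length $b$ and vanish elsewhere. Generically the $b^2$ nonzero entries are distinct. For $b=\lceil\sqrt n\rceil$, each norm alone needs at least $n$ measurements, and their sum needs $O(\sqrt n\log^3n)$. This is optimal up to the logarithm, since the family has $2b-1$ free parameters.

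**Remark 5.1.** There is no conflict with [8, 13, 15]. For TV, their lower bound is of order $\|\bar X\|_{\rm TV}^2/\|\bar X\|_F^2$. This ratio is bounded for the objects above when their nonzero entries are comparable, so it is far below the number of measurements that TV actually needs.

## 6. Concluding Remarks

For fixed $\beta,c,s$, the nuclear norm and TV constraints can together improve the error by a polynomial factor over either one, even when the single constraint is tuned by an oracle. On the striped image with anisotropic TV, an error $\varepsilon$ becomes $\varepsilon^{3/2}$. Up to logarithms, an error $\varepsilon\ge1/n$ never becomes smaller than $\varepsilon^2$.

We have not determined the largest possible exponent between $3/2$ and $2$. Vanishing sampling ratios, and images with long axis-parallel edges such as Data III of [16], also remain to be analyzed.

## Appendix A

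This appendix collects five lemmas. Every auxiliary event used in the proofs fails with probability $O(n^{-2})$.

Call a random matrix $\xi$ *admissible* if its entries are independent and centered, with $\mathbb E e^{|\xi_x|/C}\le2$. Bernstein's inequality gives, for deterministic $A\neq0$,
$$\mathbb P\big(|\langle\xi,A\rangle|\ge t\|A\|_F\big)\le2e^{-\kappa t}.\tag{A.1}$$

For any matrix $\xi$, let $\bar\xi$ be the mean of its entries and put $\zeta=(\nabla^\dagger)^*\xi$, where $\dagger$ denotes the pseudoinverse. Then $\nabla^*\zeta=\xi-\bar\xi\mathbf 1$. For a cutoff of size $d$, define
$$\Xi_\chi(\xi)=\max\{\|\zeta\|_\infty,\ n|\bar\xi|,\ d^{-1/2}\|\chi\circ\xi\|\}.$$
With $\chi=\mathbf 1$ and $d=n$, we have for all $H$
$$|\langle\xi,H\rangle|\le\Xi_{\mathbf 1}(\xi)\min\{\|H\|_{\rm TV}+\|H\|_F,\ \sqrt n\|H\|_*\}.\tag{A.2}$$

**Lemma A.1.** *If $\xi$ is admissible and $q=2\log n$, then $(\mathbb E\,\Xi_\chi(\xi)^q)^{1/q}\le C\Lambda$. In particular, there is a constant $C_1$ such that $\Xi_\chi(\xi)\le C_1\Lambda$ with probability at least $1-n^{-2}$.*

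*Proof.* By [7, Proposition 4], every column of $\nabla^\dagger$ has Euclidean norm at most $C\sqrt{\log n}$. By (A.1), each component of $\zeta$ therefore has $L^q$ norm at most $C\Lambda$. Taking the maximum costs a factor $(2n^2)^{1/q}\le C$. Likewise, $n|\bar\xi|$ has $L^q$ norm at most $Cq$.

The subexponential matrix Bernstein inequality [18, Theorem 6.2] gives
$$\mathbb P(\|\chi\circ\xi\|\ge t)\le2n\exp\big(-\kappa t^2/(d+t)\big),$$
so $\|\chi\circ\xi\|$ has $L^q$ norm at most $C\sqrt d\log n$. The last assertion is Markov's inequality. $\square$

The next lemma is the central step.

**Lemma A.2.** *With the notation of Theorem 4.1, for any real matrix $\bar X$, put $\Phi(X)=\|X\|_{\rm TV}+\sqrt d\|X\|_*$ and*
$$\Gamma(X)=\Phi(X)-\Phi(\bar X)+2\sqrt d\,t_r+5\sqrt D\,\|X-\bar X\|_F.$$
*Then $\Gamma(X)\ge0$ and $|\langle\xi,X-\bar X\rangle|\le\Xi_\chi(\xi)\,\Gamma(X)$ for all matrices $X$ and $\xi$.*

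*Proof.* Let $H=X-\bar X$. For a field $v$, the entry at $x$ of $\nabla^*(\chi v)-\chi\circ\nabla^*v$ is $\sum_{k=1}^2(\chi_{x-e_k}-\chi_x)v^k_{x-e_k}$, where terms outside the grid are omitted. Hence
$$\|\nabla^*(\chi v)-\chi\circ\nabla^*v\|_F\le\sqrt2\,\|v\|_\infty\|\nabla\chi\|_F.\tag{A.3}$$
Splitting $\zeta=(1-\chi)\zeta+\chi\zeta$ gives the identity
$$\xi=\nabla^*\big((1-\chi)\zeta\big)+\chi\circ\xi+\bar\xi(\mathbf 1-\chi)+\big[\nabla^*(\chi\zeta)-\chi\circ\nabla^*\zeta\big].$$
Consequently,
$$|\langle\xi,H\rangle|\le\Xi_\chi(\xi)\Big\{\sum_x(1-\chi_x)|(\nabla H)_x|+\sqrt d\|H\|_*+\big(1+\sqrt2\|\nabla\chi\|_F\big)\|H\|_F\Big\}.\tag{A.4}$$
It remains to bound the braces by $\Gamma(X)$.

Write $p=\nabla^*z$ as in Section 2. At every pixel,
$$|(\nabla X)_x|\ge|(\nabla\bar X)_x|+\chi_x\langle z_x,(\nabla H)_x\rangle+(1-\chi_x)|(\nabla H)_x|.$$
On $\mathcal E$ this is the subgradient inequality, because $\chi_x=1$. Off $\mathcal E$ it holds because $(\nabla X)_x=(\nabla H)_x$. Summing and using (A.3), we get
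$$\sum_x(1-\chi_x)|(\nabla H)_x|\le\|X\|_{\rm TV}-\|\bar X\|_{\rm TV}+\big(\|p\|_F+\sqrt2\|\nabla\chi\|_F\big)\|H\|_F.$$

Next apply (2.1) at a best rank-$r$ approximation $\bar X_r$, with $W$ chosen so that $\langle W,H\rangle=\|H\|_*$. This yields
$$\|H\|_*\le\|\bar X_r+H\|_*-\|\bar X_r\|_*+3\sqrt r\|H\|_F\le\|X\|_*-\|\bar X\|_*+2t_r+3\sqrt r\|H\|_F.$$
Insert both bounds in (A.4), and use $1+\|p\|_F+2\sqrt2\|\nabla\chi\|_F+3\sqrt{rd}\le5\sqrt D$. $\square$

**Lemma A.3.** *Fix $X_0\in\mathfrak B$, $\mathfrak A\subseteq\mathfrak B$ and $g>0$. Suppose that $|\langle\xi,X-X_0\rangle|\le g\,\Xi_\chi(\xi)$ for all $X\in\mathfrak A$ and all matrices $\xi$. With probability at least $1-n^{-2}$, every $X\in\mathfrak A$ satisfies*
$$\kappa\|X-\bar X\|_F^2\le F(X)-F(X_0)+C\|X_0-\bar X\|_F^2+C\Lambda g.$$

*Proof.* The function $\mathbb EF$ has zero gradient at $\bar X$, and its Hessian lies between $\kappa I$ and $CI$ on $\mathfrak B$. It therefore suffices to bound
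$$Z=\sup_{X\in\mathfrak A}\big|(F-\mathbb EF)(X)-(F-\mathbb EF)(X_0)\big|$$
by $C\Lambda g$.

The summand of $F$ at $x$ has Lipschitz constant $\omega_x(1+Y_x/c)$. Let $\xi'_x$ be this constant times an independent random sign, so that $\xi'$ is admissible. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] give
$$\mathbb EZ^q\le4^q\,\mathbb E\sup_{X\in\mathfrak A}|\langle\xi',X-X_0\rangle|^q\le(4g)^q\,\mathbb E\,\Xi_\chi(\xi')^q.$$
Apply Lemma A.1 and Markov's inequality. $\square$

Take $\mathfrak A=\mathfrak D(\tau,\nu)$ and use (A.2). For fixed radii and fixed $X_0\in\mathfrak D(\tau,\nu)$, with probability at least $1-n^{-2}$ every solution of (3.1) satisfies
$$\|\hat X-\bar X\|_F^2\le C\|X_0-\bar X\|_F^2+C\Lambda\min\{\tau+n,\sqrt n\,\nu\}.\tag{A.5}$$

From now on, $\xi$ denotes the admissible matrix with entries $\xi_x=\omega_x(Y_x/(\bar X_x+c)-1)$. It is the negative gradient of $F$ at $\bar X$. By (A.1) and Chebyshev's inequality, we may work on the event
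$$\|Y\|_\infty+\|\xi\|_\infty\le C\log n,\qquad\|Y\|_F+\|\xi\|_F\le Cn,\qquad|\langle\xi,\bar X\rangle|\le Cn\log n.$$

Let $\hat X$ be a solution for any radii, and put $H=\hat X-\bar X$. The negative gradient of $F$ at $\hat X$ is $\xi-R$, where
$$R_x=\frac{\omega_xY_xH_x}{(\bar X_x+c)(\hat X_x+c)}.$$
Thus
$$\langle R,H\rangle\ge0,\qquad\|R\|_F\le C\log n\,\|H\|_F,\qquad\|R\|_1\le Cn\|H\|_F.\tag{A.6}$$
The zero matrix satisfies both norm constraints strictly. Hence there are multipliers $\lambda,\mu\ge0$ with
$$\xi=R+B+\lambda P+\mu Q,\qquad P\in\partial\|\hat X\|_{\rm TV},\quad Q\in\partial\|\hat X\|_*.\tag{A.7}$$
Here $B_x>0$ only if $\hat X_x=\beta$, and $B_x<0$ only if $\hat X_x=0$. For NNC we have $\lambda=0$, and for TVC we have $\mu=0$.

**Lemma A.4.** *With probability $1-O(n^{-2})$, the following hold for all radii and all solutions.*

*(a) If $\|H\|_F\le\kappa n$, then $\lambda+\mu/\sqrt n\ge\kappa$.*

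*(b) $\lambda\|\hat X\|_{\rm TV}+\mu\|\hat X\|_*\le Cn(\log n+\|H\|_F)$.*

*(c) $\|\bar X\|_{\rm TV}-\langle P,\bar X\rangle\le C\sqrt{|\mathcal E|}\,\|H\|_F$ and $\|\bar X\|_*-\langle Q,\bar X\rangle\le3\sqrt{{\rm rank}\,\bar X}\,\|H\|_F$.*

*(d) If all entries of $\bar X$ lie in $[\beta/3,2\beta/3]$, then $B$ has at most $C\|H\|_F^2$ nonzero entries, and $\|B\|_1\le C\langle B,H\rangle$.*

*Proof.* (a) At observed pixels, set $Z_x=-1$ if $\bar X_x\ge\beta/2$ and $Y_x=0$, and set $Z_x=1$ if $\bar X_x<\beta/2$ and $Y_x\ge2(\beta+c)$. Set all other entries to zero. By Hoeffding's inequality, at least $\kappa n^2$ entries are nonzero.

Now reset $Z_x$ to zero wherever $|H_x|\ge\beta/2$. If $\|H\|_F/n$ is small enough, $k\ge\kappa n^2$ nonzero entries remain. Each satisfies $(\xi_x-R_x)Z_x\ge1$ and $B_xZ_x\le0$. Pairing (A.7) with $Z$ gives $k\le4\lambda k+\mu\sqrt{nk}$, which proves (a).

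(b) Since $\langle B,\hat X\rangle\ge0$, the left side is at most $\langle\xi,\bar X\rangle+\langle\xi,H\rangle-\langle R,\hat X\rangle$. Apply (A.6).

(c) Write $P=\nabla^*\hat z$. Then $0\le|(\nabla\bar X)_x|-\langle\hat z_x,(\nabla\bar X)_x\rangle\le2|(\nabla H)_x|$. Summing over $\mathcal E$ gives the first bound. For the second, use (2.1) at $\bar X$ in the inequality
$$\langle Q,\bar X+H\rangle=\|\hat X\|_*\ge\|\bar X\|_*+\langle Q^\sharp,H\rangle.$$

(d) Wherever $B_x\ne0$, the entry $H_x$ has the sign of $B_x$ and modulus at least $\beta/3$. $\square$

**Lemma A.5.** *Let $E_\mu$ be obtained from $\xi$ by replacing each singular value $\sigma$ with $(\sigma-\mu)_+$. With probability $1-O(n^{-2})$, we have $\|E_\mu\|_\infty\le C\log^2n$ for all $\mu\ge0$.*

*Proof.* Since $\|\xi\|\le n^2$, we may assume $\mu\le n^2$. Put $\mathcal H=\begin{pmatrix}0&\xi\\\xi^T&0\end{pmatrix}$ and $\mathcal G=(\mathcal H-\mu-{\rm i}\eta)^{-1}$. We use the standard resolvent identity (see [6])
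$$\mathcal G_{ab}=-\mathcal G_{aa}\sum_{k\ne a}\mathcal H_{ak}\mathcal G^{(a)}_{kb},\qquad a\ne b,$$
where $\mathcal G^{(a)}$ is the resolvent with row and column $a$ removed.

The matrix $\mathcal G^{(a)}$ is independent of row $a$, and both resolvents have norm at most $1/\eta$. By (A.1), $|\mathcal G_{ab}|\le C\eta^{-2}\log n$, with failure probability an arbitrarily large negative power of $n$. For $\eta\ge1$ the resolvent is 1-Lipschitz in $\mu+{\rm i}\eta$. A net of mesh $n^{-10}$ therefore extends the bound to all $a\ne b$, $\mu\in[0,n^2]$ and $\eta\in[1,n^5]$.

The upper right block of $\mathcal H-\mu+|\mathcal H-\mu|$ is $E_\mu$. Also,
$$|y|=\frac2\pi\int_0^\infty\Big(1-\eta\,{\rm Im}\frac1{y-{\rm i}\eta}\Big)d\eta.$$
Hence
$$(E_\mu)_{ij}=\xi_{ij}-\frac2\pi\int_0^\infty\eta\,{\rm Im}\,\mathcal G_{i,n+j}\,d\eta.$$
The modulus of the integrand is at most $1$ on $[0,1]$ and at most $C\eta^{-1}\log n$ on $[1,n^5]$. Beyond $n^5$ it is at most $\|\mathcal H-\mu\|^2/\eta^2\le4n^4/\eta^2$. Integrating proves the claim. $\square$

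## Appendix B. Proofs of Theorem 4.1 and Corollary 4.1

Set $\delta=0$ in case (ii). For $t>0$, let
$$g=\delta+4\sqrt d\,t_r+10\sqrt D\,t,\qquad\mathfrak A=\{X\in\mathfrak B:\Gamma(X)\le g\}.$$
By Lemma A.2, Lemma A.3 applies with $X_0=\bar X$. We work on its event and on the event $\Xi_\chi(\xi)\le C_1\Lambda$. Suppose that $\|\hat X-\bar X\|_F>t$, and let $X$ be the point of the segment $[\bar X,\hat X]$ at distance $t$ from $\bar X$.

In case (i), convexity gives $X\in\mathfrak D(\tau,\nu)$ and $F(X)\le F(\bar X)$. Thus $\Phi(X)-\Phi(\bar X)\le\delta$, and $X\in\mathfrak A$.

In case (ii), take $C_0=2C_1$ and write $\Delta=\Phi(X)-\Phi(\bar X)$, so that $\Gamma(X)=\Delta+g/2$. Convexity and Lemma A.2 give
$$C_0\Lambda\Delta\le F(\bar X)-F(X)\le\langle\xi,X-\bar X\rangle\le C_1\Lambda(\Delta+g/2).$$
Hence $\Delta\le g/2$ and $X\in\mathfrak A$. Since $\Gamma(X)\ge0$, we also have $F(X)-F(\bar X)\le-C_0\Lambda\Delta\le C_1\Lambda g$.

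In both cases Lemma A.3 yields $\kappa t^2\le C\Lambda g$. This is false when $t^2$ is a large enough multiple of $\Lambda^2D+\Lambda(\delta+\sqrt d\,t_r)$, which proves the theorem.

For the corollary, take $w=\sqrt{n/r}$ and $\chi_x=(1-{\rm dist}(x,\mathcal E)/w)_+$. By (4.2), this is a cutoff of size $d=\rho nw\ge1$. Its differences have modulus at most $1/w$ and vanish outside $2\rho n^2w$ pixels. Therefore
$$1+\|\nabla\chi\|_F^2+rd\le4\rho n^2/w+2r\rho nw=6\rho n^2\sqrt{r/n}.$$
Apply (4.1) with $\delta=t_r=0$. $\square$

## Appendix C. Proof of Theorem 4.2

If $g$ is $\ell$-periodic, the singular values of the matrix $(g(i+j))$, apart from zeros, are $n|\hat g(k)|$, where $\hat g(k)=\ell^{-1}\sum_{t=1}^\ell g(t)e^{-2\pi{\rm i}kt/\ell}$. For $h$ we have
$$\hat h(0)=\frac\beta2,\qquad|\hat h(k)|=\frac{\beta}{3\ell\sin(\pi k/\ell)}\quad(k\text{ odd},\ 0<k<\ell),$$
and the other coefficients vanish. The polar factor $G=UV^T$ of $\bar X$ is obtained by replacing each nonzero $\hat h(k)$ with $\hat h(k)/(n|\hat h(k)|)$. Thus
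$$r=\ell/2+1\le\sqrt n,\qquad\sigma_r(\bar X)\ge\beta\sqrt n/3,\qquad\|G\|_\infty\le r/n.\tag{C.1}$$
Both $|\mathcal E|$ and $\|\bar X\|_{\rm TV}$ are of order $n^{3/2}$.

**Proof of (i).** Let $\psi$ be the $\ell$-periodic piecewise linear function with $\psi(0)=1$ and $\psi(\ell/2)=-1$. Put $z_{ij}=\psi(i+j)u$, where $u=(1,1)/\sqrt2$ for isotropic TV and $u=(1,1)$ for anisotropic TV. On the last row and column, replace $u$ by the coordinate vector of the remaining difference, if there is one.

Then $p=\nabla^*z$ is a subgradient at $\bar X$. Its entries are $O(1/\ell)$, except for $O(n)$ bounded entries at the border. Hence $\|p\|_F^2\le Cn$. Condition (4.2) holds with $\rho=6/\ell$, so Corollary 4.1 gives (i). Its proof also shows that $D\le Cn^{5/4}$.

**Proof of (ii).** Suppose that $\|H\|_F\le\eta\sqrt{rn}/\log^2n$ for a small constant $\eta$. Lemma A.4(a) gives $\mu\ge\kappa\sqrt n$. We first bound $B$.

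Write $\xi=E_\mu+\mu W$, where $\|W\|\le1$ and $\langle W,E_\mu\rangle=\|E_\mu\|_*$, and put $e=\|E_\mu\|_F$. By (A.7),
$$R+B=E_\mu+\mu(W-Q).\tag{C.2}$$
Monotonicity of the subdifferential gives $\langle Q-W^\sharp,H\rangle\ge0$, with $W^\sharp$ formed at $\bar X$. Pair (C.2) with $H$, and use (2.1), (A.6) and Lemma A.4(d). This gives
$$\|B\|_1\le C(e+\mu\sqrt r)\|H\|_F.$$
Pairing (C.2) with $E_\mu$ and using Lemma A.5, we obtain
$$e^2\le\langle R+B,E_\mu\rangle\le C\log^2n\,(e+\mu\sqrt r)\|H\|_F\le\tfrac12\mu\sqrt r\,(e+\mu\sqrt r).$$
Thus $e\le\mu\sqrt r$, and $\|B\|_1\le C\mu\sqrt r\|H\|_F$.

Each singular pair of $\bar X$ satisfies $u_j^TQv_j\le1$. Hence Lemma A.4(c) gives $\sigma_r(\bar X)(r-\langle Q,G\rangle)\le3\sqrt r\|H\|_F$, and (C.1) gives $\langle Q,G\rangle\ge r/2$. By (A.1), (A.6) and (C.1),
$$\frac{\mu r}2\le\langle\xi-R-B,G\rangle\le C\sqrt r\log n\,(1+\|H\|_F)+C\mu\sqrt r\,\|H\|_F\frac rn.$$
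The right side is $o(\mu r)$, a contradiction. Therefore $\|H\|_F^2\ge\kappa n^{3/2}/\log^4n$.

**Proof of (iii), anisotropic TV.** Call an interior pixel with $i+j\equiv\ell/2\pmod\ell$ a *rim pixel*. It is bright, and its two forward neighbours are dark. By Hoeffding's inequality, at least $\kappa n^{3/2}$ rim pixels are observed with count zero.

Let $x$ be one of them. Suppose that $\hat X_x$ exceeds the values at both forward neighbours, and lower it by a small $\epsilon>0$. Two absolute differences decrease by $\epsilon$, and the other two increase by at most $\epsilon$. The matrix stays feasible while $F$ decreases by $\epsilon$, which is impossible.

Hence some forward neighbour $y$ satisfies $H_y-H_x\ge\beta/3$, so that $H_x^2+H_y^2\ge\beta^2/18$. Each pixel occurs in at most two such pairs. Thus $\|H\|_F^2\ge\kappa n^{3/2}$.

**Proof of (iii), isotropic TV.** We may assume $\|H\|_F\le n^{3/4}$. Put
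$$\Delta=\|\hat X\|_{\rm TV}-\|\bar X\|_{\rm TV},\qquad J=\|\bar X\|_{\rm TV}-\langle P,\bar X\rangle\ge0.$$
The subgradient from (i) gives $\Delta\ge-C\sqrt n\|H\|_F$. Hence $\|\hat X\|_{\rm TV}\ge\kappa n^{3/2}$, and Lemma A.4(b) yields
$$\lambda\le Cn^{-1/2}(\log n+\|H\|_F)\le Cn^{1/4}.\tag{C.3}$$
We claim that
$$\|B\|_1+\lambda J\le C\Lambda n^{3/4}\|H\|_F.\tag{C.4}$$
If $\lambda\le C_1\Lambda$, then (A.7) gives $\|B\|_\infty\le C\Lambda$, and Lemma A.4(c),(d) proves the claim.

If $\lambda>C_1\Lambda$, use $\langle P,H\rangle=\Delta+J$ and $\|H\|_{\rm TV}\le\Delta+2\sum_{x\in\mathcal E}|(\nabla H)_x|$. By (A.2) and Lemma A.1,
$$\langle B,H\rangle+\lambda J\le\langle\xi,H\rangle-\lambda\Delta\le(C_1\Lambda-\lambda)\Delta+C\Lambda n^{3/4}\|H\|_F.$$
The lower bound on $\Delta$, inequality (C.3) and Lemma A.4(d) now give (C.4).

Next we construct a test matrix. Let $L=\lceil n^{1/8}\rceil$. Divide each diagonal of rim pixels into runs of $L$ consecutive pixels, discarding remainders. On each run consider the weights $\sin^2(\pi k/L)$, $1\le k\le L$. Keep the run if the weighted sum of $\xi$ on it is at most $-\sqrt L$.

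The runs are independent, and by the central limit theorem each is kept with probability at least $\kappa$. Let $\phi$ equal the weights on the kept runs and vanish elsewhere. Hoeffding's inequality gives
$$-\langle\xi,\phi\rangle\ge\kappa n^{3/2}L^{-1/2}.\tag{C.5}$$

We bound $-\langle P,\phi\rangle=-\langle\hat z,\nabla\phi\rangle$. At a rim pixel, $(\nabla\phi)_x=(3/\beta)\phi_x(\nabla\bar X)_x$. The rim pixels therefore contribute at most $-\sqrt2\sum_x\phi_x+3J/\beta$.

All other contributions come from the preceding diagonals. There $(\nabla\phi)_x=(a^2,b^2)$ with $|a-b|\le\pi/L$, and
$$\sqrt{a^4+b^4}\le\frac{a^2+b^2}{\sqrt2}+(a-b)^2.$$
Each value of $\phi$ occurs twice, so these pixels contribute at most $\sqrt2\sum_x\phi_x+Cn^{3/2}/L^2$. Altogether,
$$-\langle P,\phi\rangle\le C(J+n^{3/2}/L^2).$$

Pair (A.7) with $-\phi$, and use $\|\phi\|_F\le Cn^{3/4}$ and (C.3)–(C.5). We obtain
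$$\kappa n^{3/2}L^{-1/2}\le C\Lambda n^{3/4}(1+\|H\|_F).$$
Hence $\|H\|_F^2\ge\kappa n^{11/8}/\log^3n$.

**Proof of (iv).** We construct a feasible matrix that correlates with the noise. Let $h_k$ be the centered moving average of $h$ over $2k+1$ points. Put $w=\lfloor n^{1/4}\rfloor$, $a_1=n^{-1/8}$, $a_2=n^{-1/4}$ and $a_0=C_3n^{-1/2}$, where $C_3$ is a large constant. Define
$$g=(1-a_0)\big[(1-a_1-a_2)h+a_1h_1+a_2h_w\big],\qquad X_{ij}=g(i+j)+N_{ij}.$$
Here $N_{ij}=\eta n^{-1/2}{\rm sign}(\xi_{ij})$ if $i+j$ is within $w-1$ of $(\ell/2)\mathbb Z$, and $N_{ij}=0$ otherwise. The first case covers a number of pixels of order $n^{7/4}$. The constant $\eta$ is small, and $X\in\mathfrak B$ for large $n$.

The differences of $g$ adjacent to these pixels have modulus at least $\kappa n^{-1/2}$, and they have constant sign on each ramp. Adding $N$ therefore preserves the cyclic variation of every row and column. The cyclic variation of $g$ is $1-a_0$ times that of $h$. Consequently,
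$$\|X\|_{\rm TV}\le(1-a_0)(\|\bar X\|_{\rm TV}+\beta n)\le\|\bar X\|_{\rm TV}.$$

Averaging does not increase the modulus of any Fourier coefficient, and $|\hat h_1(k)|\le|\hat h(k)|/3$ for $\ell/4\le k\le3\ell/4$. By (C.1),
$$\|X\|_*\le\|\bar X\|_*-\kappa a_1n+\sqrt n\|N\|_F\le\|\bar X\|_*-\kappa n^{7/8}+C\eta n^{7/8}\le\|\bar X\|_*.$$
So $X$ is feasible.

The matrix $Z=X-\bar X$ has $\|Z\|_F\le Cn^{5/8}$. Chebyshev's inequality for $\langle\xi,N\rangle$, and (A.1) for the deterministic matrix $Z-N$, give $\langle\xi,Z\rangle\ge\kappa n^{5/4}$. Optimality of $\hat X$ gives $\langle\xi-R,Z-H\rangle\le0$. By (A.6) and Lemma A.2,
$$\kappa n^{5/4}\le\langle R,Z\rangle+\langle\xi,H\rangle\le C\Lambda n^{5/8}\|H\|_F.$$
This proves (iv). $\square$

## Appendix D. Proof of Theorem 4.3

**Proof of (i).** Let $X_0$ attain
$$K=\min_{X\in\mathfrak B}\Big(\|X-\bar X\|_F^2+\min\{\|X\|_{\rm TV},\sqrt n\|X\|_*\}\Big).$$
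According to which term gives the inner minimum at $X_0$, choose TVC with radius $\|X_0\|_{\rm TV}+1$ or NNC with radius $\|X_0\|_*+1$. By (A.5), $\|\tilde X-\bar X\|_F^2\le C\Lambda(K+n)$.

It remains to show that $K\le Cn(\log n+\|H\|_F)$ for every $\hat X$. If $\|H\|_F>\kappa n$, this follows from $K\le\beta^2n^2$. Otherwise Lemma A.4(a),(b) gives
$$\min\{\|\hat X\|_{\rm TV},\sqrt n\|\hat X\|_*\}\le Cn(\log n+\|H\|_F).$$
Take $X=\hat X$ in the definition of $K$, and use $\|H\|_F\le\beta n$.

**Proof of (ii).** Let $k=\lfloor\kappa_0\gamma n\rfloor$, where $\kappa_0\le1/2$ is a small constant. Choose $C_2$ large enough that $k\ge12\sqrt n$ and $\nu\ge\beta n$.

Take the Kronecker product of a Hadamard matrix of order $n/2$ with $(1,-1)^T$. Let $W$ consist of $k$ of its columns, followed by $n-k$ zero columns, and put $\bar X=\frac\beta2\mathbf 1+\frac\beta6W$. Then $\|W\|_*=k\sqrt n$, $|\mathcal E|\le kn$, and $\|\bar X\|_{\rm TV}$ is of order $kn$. In particular, $\bar X\in\mathfrak D(\tau,\nu)$.

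Suppose that $\|H\|_F\le\eta\sqrt{kn}/\log n$ for a small constant $\eta$. Since $\langle P,\mathbf 1\rangle=0$ and $\|\mathbf 1\|_*=n$, Lemma A.4(c) gives
$$\langle P,W\rangle\ge\kappa kn,\qquad\langle Q,W\rangle\ge k\sqrt n-6n-C\sqrt k\|H\|_F\ge\kappa k\sqrt n.$$
Let $W'$ be $W$ with its entries on the support of $B$ set to zero. By Lemma A.4(d),
$$\|W-W'\|_1\le C\|H\|_F^2,\qquad\|W-W'\|_*\le C\sqrt k\|H\|_F.$$
Both lower bounds therefore persist for $W'$.

Pair (A.7) with $W'$, and use Lemma A.4(a), (A.1) and (A.6). We get
$$\kappa kn\le\langle\xi-R,W'\rangle\le C\log n\big(\sqrt{kn}+\|H\|_F^2+\sqrt{kn}\,\|H\|_F\big).$$
This is false for small $\eta$ and large $n$. Hence ${\rm MSE}\ge\kappa k/(n\log^2n)\ge\kappa\gamma/\log^2n$. $\square$

## Appendix E. Proof of Theorem 5.1

**Proof of (i).** Let $\chi$ be the indicator of the given square, enlarged backwards by one row and one column within the grid. It is a cutoff of size $d=2b$, and $\|\nabla\chi\|_F^2\le Cb$.

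At most $2b$ rows and columns are nonconstant. Along each of them, let the corresponding component of $z$ be $1$ on nondecreasing pieces and $-1$ on nonincreasing pieces. Set all other components to zero. Then $p=\nabla^*z$ is a subgradient with $\|p\|_F^2\le Cbk$. Thus $D\le Cb(k+r)$.

By Lemma A.2, every $H$ with $\Phi(\bar X+H)\le\Phi(\bar X)$ satisfies $\langle Z,H\rangle\le5\sqrt D\,\Xi_\chi(Z)\|H\|_F$ for all matrices $Z$. A standard Gaussian matrix is admissible. By Lemma A.1, the unit vectors in the descent cone of $\Phi$ have Gaussian width $w\le C\Lambda\sqrt D$.

Gordon's theorem, in the form of [3, Corollary 3.3], states that if $M\ge w^2+1$, the kernel of $\mathcal A$ meets this cone only at zero with probability at least
$$1-\exp\Big(-\tfrac12\big(M/\sqrt{M+1}-w\big)^2\Big).$$
This proves (i).

**Proof of (ii).** Suppose that the directional derivative of a convex function at $\bar X$ is a nonzero linear functional on a fixed subspace of dimension greater than $M$. Almost surely this functional is not a linear combination of the $M$ measurements restricted to that subspace. It is then negative at some element of $\ker\mathcal A$, so $\bar X$ is not a minimizer.

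For TV, use the span of the indicators of the level sets of $\bar X$. For the nuclear norm, use $\{UA^T+A'V^T:A,A'\in\mathbb R^{n\times r}\}$, which has dimension $r(2n-r)$ and on which the derivative is $\langle UV^T,\cdot\rangle$. Both functionals are nonzero at $\bar X$. $\square$
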